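\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Exponential Cost of Invertible Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a distribution can be easy to sample from its score and yet have no invertible transport map of manageable size. There are smooth targets on $\R^d$, sampled by the Langevin algorithm in polynomially many steps, for which every injective map that is described by $e^{cd}$ bits and calls the target score and normalized density $e^{cd}$ times per evaluation has total variation error at least $1-e^{-cd}$. The bound holds for any architecture and any source, with unlimited training. We also determine how much invertibility must be given up. For maps that are $k$-to-one on most of the source, the optimal worst-case error is of order $k^{-1/2}$. It is attained at size polynomial in $d$ and $k$, and is not improved at size $e^{cd}$. The exponential bound extends to samplers with a stochastic inverse, such as diffusion models.
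\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that we can evaluate the score $q=\nabla\log\rho$ of a distribution $\nu$ on $\R^d$ and want samples from it. One option is a Markov chain. If $q$ is Lipschitz and $\nu$ satisfies a log-Sobolev inequality, with constants polynomial in $d$, the Langevin algorithm needs only polynomially many evaluations \citep{vw}. The other option is measure transport: one builds an invertible map $T$ that pushes a simple source $\mu$ forward to $\nu$. Normalizing flows, flows of ordinary differential equations, triangular maps and optimal transport maps are all of this kind \citep{papa}. Invertibility gives the approximation a computable density, which is what makes it possible to train, reweight and update the map.

The score operator Newton (SCONE) method of \citet{scone} builds such a map from the score alone, by repeatedly inverting the elliptic operator $\Delta+q\cdot\nabla$. Its authors give a local convergence theorem and observe that the global nature of the elliptic solves helps to avoid mode collapse. They leave open whether fast solvers and compact representations can make the construction scale to high dimension. Their operator is the generator of the Langevin diffusion, and the size of its inverse is the relaxation time of that diffusion. This suggests a basic test for the transport approach as a whole. \emph{If the Langevin algorithm samples a target efficiently, does the target have a compact invertible transport map?}

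Existing lower bounds do not decide this. They restrict the architecture or its Lipschitz constant, or they concern targets that are already hard to sample (see Section~\ref{sec:related}). Counting targets does not decide it either, because a map may call the score while it is being evaluated, just as a Markov chain does.

This paper answers the question in the negative. We allow the map to be any procedure that calls the normalized density and its derivatives. We allow its parameters to be chosen with complete knowledge of the target. The \emph{size} of the map is the larger of the number of parameter bits and the number of calls per evaluation. For a class of targets that the Langevin algorithm samples in polynomially many steps, we prove the following.
\begin{itemize}
\item Invertible maps need \emph{exponential size}. For some target in the class, every injective map of size $e^{cd}$ satisfies $\TV(T_\sharp\mu,\nu)\ge 1-e^{-cd}$. If injectivity may fail on a set of source measure $\eta$, the bound weakens by only $5\eta^{1/3}$ (Theorem~\ref{thm:injective}).
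\item The error is governed by the \emph{multiplicity} of the map. For maps that are at most $k$-to-one on nine tenths of the source, the worst-case error is at least $1/(50\sqrt{k})$ at size $e^{cd}$, for all $k\le e^{cd}$. Error $C/\sqrt{k}$ is achieved for every target in the class at size polynomial in $d$ and $k$ (Theorem~\ref{thm:multiplicity}).
\item A \emph{stochastic inverse} is no cheaper. If a generator and an encoder both have size $e^{cd}$, the two joint laws of input and sample that they define are almost mutually singular (Theorem~\ref{thm:encoder}).
\end{itemize}

The lower bounds say that small maps do not exist, which is stronger than saying that they are hard to find. In particular, they do not come from the difficulty of computing a normalizing constant. That constant is given, and exponentially many samples and expectations can be stored among the parameters.

The targets are concentrated along a random expander graph that is hidden in $\R^d$. A Markov chain only has to walk on the graph. An injective transport has to list the parts of the graph without repetition, and it cannot tell when two walks end at the same place. Our main technical result, Lemma~\ref{lem:poisson}, makes this precise: for any small map, the preimages of a typical target point obey a one-sided version of the identity that characterizes Poisson processes.

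\section{Transport maps with a score oracle}
\label{sec:model}
We write $\gamma$ for both the standard Gaussian measure on $\R^d$ and its density, and $[n]=\{1,\dots,n\}$. Total variation distance takes values in $[0,1]$. The letter $C$ denotes absolute constants, and $d$ is always larger than an absolute constant.

\textbf{Targets:} Fix an absolute constant $C_0$, large enough for Proposition~\ref{prop:target} below. Let $\mathcal{C}_d$ be the class of probability measures $\nu$ with a $C^\infty$ density $\rho=e^W\gamma$ such that
\begin{align}
&|W|\le C_0d,\qquad |\nabla W|\le C_0\sqrt d,\qquad \|\nabla^2W\|\le C_0d, \label{eq:smooth}\\
&\Ent_\nu(f^2)\le C_0d^2\int|\nabla f|^2\,d\nu\quad\text{for all smooth } f. \label{eq:lsi}
\end{align}
These targets are easy to sample. Suppose that the score is $\beta$-Lipschitz and that \eqref{eq:lsi} holds with constant $2/\alpha$. By Theorem~1 of \citet{vw}, $n$ steps of the unadjusted Langevin algorithm with step size $h\le\alpha/(4\beta^2)$ reduce the relative entropy from $\KL_0$ to at most $e^{-\alpha hn}\KL_0+8hd\beta^2/\alpha$. Starting from $\gamma$, we therefore reach total variation error $\epsilon$ on $\mathcal{C}_d$ with
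\begin{equation}
\label{eq:langevin}
O\big(d^7\epsilon^{-2}\log(d/\epsilon)\big)
\end{equation}
score evaluations.

\textbf{Query maps:} A \emph{query} at $y\in\R^d$ returns $\log\rho(y)$ and all its derivatives at $y$, exactly. A \emph{$Q$-query map} consists of a standard Borel probability space $(X,\mu)$, called the source, and a rule that makes at most $Q$ queries on each input $x\in X$ and then outputs a point $T(x)\in\R^d$. Each query point, and the output, is a Borel function of $x$ and the earlier answers. These functions are otherwise arbitrary. The resulting map $T$ depends on the target through the answers.

\textbf{Architectures:} An \emph{architecture of size $L$} is a family of at most $2^L$ query maps, each with at most $L$ queries. The family is fixed before the target. A member may then be selected in any way, with full knowledge of the target. Different members may have different sources.

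\begin{remark}[Scope of the model]
A network with $L$ bits of trained weights, whose layers call the score at most $L$ times, is an architecture of size $L$. So is a composition of Newton updates stored in $L$ bits as grid values, kernel expansions or tensor decompositions. So is the set of all $L$-bit programs in a fixed language that make at most $L$ queries. The last example shows that a single target can defeat all such constructions at once.
\end{remark}

\begin{remark}[The Langevin algorithm as a map]
The Langevin algorithm is a query map whose input is the list of its Gaussian increments. By \eqref{eq:langevin}, it is an architecture of polynomial size, with one member, that is accurate on all of $\mathcal{C}_d$. It is far from injective.
\end{remark}

\section{Hiding a graph in the score}
\label{sec:construction}
We construct a random target, and then describe what a query reveals about it. Throughout,
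\[
c=10^{-7},\qquad L=\lceil e^{cd}\rceil,\qquad N=L^{44},\qquad M=L^{50},\qquad R=30\sqrt d .
\]
We have not optimized these constants.

\subsection{The targets}
Choose unit vectors $e_1,\dots,e_M\in\R^d$ with $|\langle e_a,e_b\rangle|\le1/100$ for $a\ne b$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality, since $M^2e^{-d/20000}<1$. The \emph{sites} are the points $z_a=R(e_a-e_1)$. They are fixed, and $z_1=0$.

Next we truncate the Gaussian smoothly. Define $\chi$ on $[0,9)$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=\vartheta(s)(9-s)^{-3}$. Here $\vartheta$ is smooth, takes values in $[0,1]$, vanishes on $[0,4]$ and equals one on $[5,9]$. Let
\[
\kappa(\zeta)=Z^{-1}\gamma(\zeta)\exp\big(-d\,\chi(|\zeta|^2/d)\big)\quad\text{for }|\zeta|<3\sqrt d,
\]
and let $\kappa=0$ elsewhere, with $Z$ chosen so that $\kappa$ is a probability density. Then $\kappa$ is $C^\infty$. Markov's inequality gives $Z\ge\gamma(|\zeta|^2\le4d)\ge3/4$, so $\kappa\le\frac43\gamma$.

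An \emph{instance} is a triple $\omega=(\pi_0,\pi_1,\pi_2)$, where $\pi_0$ is a permutation of $[M]$ and $\pi_1,\pi_2$ are permutations of $[N]$. It defines a graph on $[N]$ with the $2N$ edges $\{u,\pi_j(u)\}$, $j=1,2$, loops and multiple edges being allowed. Vertex $u$ is placed at the site $z_{\pi_0(u)}$, so only a fraction $L^{-6}$ of the sites is occupied.

Let $\xi=(j,u,t,\zeta)$ have independent entries. The first three are uniform on $\{1,2\}$, $[N]$ and $[0,1]$, and the last has density $\kappa$. Put
\begin{equation}
\label{eq:challenge}
y_\omega(\xi)=(1-t)\,z_{\pi_0(u)}+t\,z_{\pi_0(\pi_j(u))}+\zeta .
\end{equation}
Write $\bar\nu_\omega$ for the law of this point and $\bar\rho_\omega$ for its density. The target $\nu_\omega$ has the density
\begin{equation}
\label{eq:target}
\rho_\omega=\Big(1-\frac1N\Big)\bar\rho_\omega+\frac1N\,\gamma .
\end{equation}
In particular, $\TV(\nu_\omega,\bar\nu_\omega)\le1/N$. Let $\PP_0$ be the uniform distribution on instances with $\pi_0(1)=1$. The following is proved in Appendix~\ref{app:target}.

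\begin{proposition}
\label{prop:target}
With $\PP_0$-probability tending to one as $d\to\infty$, the measure $\nu_\omega$ belongs to $\mathcal{C}_d$ and has Poincar\'e constant at most $Cd$.
\end{proposition}

\subsection{What a query reveals}
\label{sec:lookup}
An \emph{atom} is a triple $(j,v,v')$, standing for the statement $\pi_j(v)=v'$. We identify an instance with its set of $M+2N$ atoms. A \emph{pattern} is a subset of an instance. For a pattern $F$, let $\PP_F$ be the uniform distribution on instances containing $F$, and let $\E_F$ be its expectation. Two distinct atoms \emph{conflict} if they have the same $j$ and share either $v$ or $v'$. Two patterns conflict if an atom of one conflicts with an atom of the other. A \emph{probe} asks for one value of some $\pi_j$ or $\pi_j^{-1}$, and so reads one atom.

\begin{lemma}
\label{lem:list}
Each $y\in\R^d$ has a list $\Lambda(y)\subset[M]$ of at most $56$ indices, Borel in $y$ and independent of $\omega$, with the following property. If $y$ is within distance $3\sqrt d$ of the segment $[z_a,z_b]$, then $\Lambda(y)$ contains $a$ or $b$.
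\end{lemma}
\begin{proof}
Put $\tilde y=y+Re_1$. Let $\Lambda(y)=\{a:\langle\tilde y,e_a\rangle>R/3\}$ if $|\tilde y|<2R$, and let it be empty otherwise. If the list has $n$ elements, then
\[
nR/3\le 2R\,\Big|\sum_{a\in\Lambda(y)}e_a\Big|\le2R\sqrt{n+n^2/100},
\]
so $n\le56$. Now let $\tilde y=(1-t)Re_a+tRe_b+\zeta$ with $|\zeta|\le R/10$ and, by symmetry, $t\le1/2$. Then $|\tilde y|<2R$ and $\langle\tilde y,e_a\rangle\ge R(\frac12-\frac1{200}-\frac1{10})>R/3$.
\end{proof}

The \emph{lookup} at $y$ is the following procedure. For each $a\in\Lambda(y)$, probe $u=\pi_0^{-1}(a)$. If $u\le N$, also probe the four neighbors $v=\pi_j^{\pm1}(u)$, $j=1,2$, and their positions $\pi_0(v)$. This takes at most $504$ probes. By Lemma~\ref{lem:list}, it finds every edge within distance $3\sqrt d$ of $y$, with the positions of both endpoints. Hence:
\begin{enumerate}
\item[(L1)] the lookup at $y$ determines $\bar\rho_\omega$ near $y$, and therefore the answer to a query at $y$;
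\item[(L2)] the lookup at $y_\omega(j,u,t,\zeta)$ reads the atom $(0,u,\pi_0(u))$.
\end{enumerate}

\subsection{Related work}
\label{sec:related}
Known limits on normalizing flows concern their conditioning \citep{cornish} or the depth of particular architectures \citep{koehler}. Closest to our question, \citet{ghio} use methods of statistical physics to identify spin glass models in which Markov chains succeed while flows, diffusions and autoregressive networks meet a phase transition. That analysis follows specific interpolation paths. \citet{mv} show that denoising diffusions can fail when the denoising problem has an information--computation gap. To our knowledge, no earlier size bound applies to all invertible maps for a rapidly mixing target.

In the oracle model, sampling without isoperimetry takes exponentially many queries \citep{hz}. Under a log-Sobolev inequality, \citet{zs} prove a lower bound that is linear in the condition number. \citet{bs} separate partition function estimation from sampling in a model based on proposal samples. None of these results allows parameters chosen with full knowledge of the target.

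Our proof draws on ideas from complexity theory and cryptography. Hiding a random graph behind random names is a standard device \citep{childs}. \citet{rudich} and \citet{kss} showed that an almost bijective function built from a random oracle can be inverted with few queries. That principle underlies Theorem~\ref{thm:injective}, and the revealing procedure in Lemma~\ref{lem:poisson} follows \citet{ir}. Lemma~\ref{lem:presample} is a variant of the presampling technique of \citet{unruh}. We need a version that compares whole instances, since no short experiment detects two inputs with exactly the same output. The switching argument is due to \citet{es}, and the form of Lemma~\ref{lem:poisson} comes from the Stein--Chen method \citep{bhj}. The incompressible samplable sources of \citet{wee} are a discrete relative of Theorem~\ref{thm:encoder}. The upper bound uses pairwise independent hashing \citep{cw}.

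\section{Proof of the size bounds}
\label{sec:proofs}
Fix an $L$-query map with source $(X,\mu)$, and append one more query at its own output. Answering each query by a lookup gives a procedure with at most $504(L+1)\le L^2$ probes. On the instance $\omega$ and the input $x$, let $T_\omega(x)$ be its output and $\tau_\omega(x)$ the set of atoms it reads. We often use the following observation: if $\tau_\omega(x)\subset\omega'$, then the runs on $\omega$ and $\omega'$ with input $x$ are identical.

\begin{definition}[Anchored patterns]
Given a pattern $F$, let $V_F$ be the set of vertices $u\in[N]$ for which $F$ contains an atom $(0,u,\cdot)$. A pattern $\tau$ is \emph{anchored} if every vertex of $V_\tau$ is joined to $V_F$ by a path, possibly of length zero, whose edges are atoms of $\tau$.
\end{definition}

The first lemma says that a query map can find vertices only by walking from known ones, and that a random vertex cannot be traced back to a known one.

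\begin{lemma}
\label{lem:walk}
Let $F$ be a pattern with $|F|\le2L^{33}$, and let $\omega\sim\PP_F$.
\begin{enumerate}
\item[(i)] For each $x$, the pattern $\tau_\omega(x)$ is anchored with probability at least $1-2L^{-4}$.
\item[(ii)] Let $u$ be uniform on $[N]$ and independent of $\omega$. Consider a randomized procedure that is given $u$ and $F$ and makes at most $3L^8$ probes. The atoms it reads, together with $F$, join $u$ to $V_F$ with probability at most $CL^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a probe \emph{new} if its atom is not in $F$ and has not been read before. Given the past, its answer is uniform among the unused values.

(i) A new probe of $\pi_0^{-1}$ returns an element of $[N]$ with probability at most $2N/M$. So with probability at least $1-2L^2N/M=1-2L^{-4}$, this never happens. In that case each vertex returned by $\pi_0^{-1}$ lies in $V_F$ or had its position read earlier. Every other vertex whose position is read is a neighbor of such a vertex, along an edge that is also read. Induction along the run shows that $\tau_\omega(x)$ is anchored.

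(ii) The vertex $u$ occurs in $F$ with probability at most $2|F|/N$. Call a vertex \emph{seen} if it equals $u$, occurs in $F$, or has been the argument or the answer of a probe. At most $5L^{33}$ vertices are ever seen. A new probe of $\pi_1^{\pm1}$ or $\pi_2^{\pm1}$ returns a seen vertex with probability at most $10L^{33}/N$. Outside an event of probability $2|F|/N+30L^{41}/N\le CL^{-3}$, the vertex $u$ therefore starts isolated and outside $V_F$, and its component grows only by unseen vertices. It never meets $V_F$.
\end{proof}

To take a union bound over $2^L$ maps, we must control events of probability $e^{-L}$. The next lemma shows that the behavior on such an event is reproduced by typical instances, once a few atoms are fixed.

\begin{lemma}[Presampling]
\label{lem:presample}
Consider any procedure with input $x\sim\mu$ that makes at most $L^2$ probes, and let $B$ be a set of instances with $\PP_0(B)\ge e^{-L}$. There is a pattern $F$ with $|F|\le2L^{33}$ and the following property. With probability at least $1-e^{-L}$ over $\omega\sim\PP_F$, there is an $\omega^*\in B$ such that the runs on $\omega$ and $\omega^*$ are identical outside a set of inputs of measure at most $L^{-4}$.
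\end{lemma}
\begin{proof}
Write $\tau_\omega(x)$ for the atoms read. Call an atom \emph{heavy} for $\omega$ if it belongs to $\tau_\omega(x)$ with $\mu$-probability more than $L^{-30}$. Draw $L^{31}$ independent inputs $x_i$, and put
\[
F(\omega)=\{(0,1,1)\}\cup\bigcup_i\tau_\omega(x_i).
\]
For each $\omega$, this set misses some heavy atom with probability at most $3Me^{-L}\le1/2$. Let $B'$ be the set of $\omega\in B$ for which $F(\omega)$ contains all heavy atoms. We can fix the $x_i$ so that $\PP_0(B')\ge e^{-L}/2$.

If $\omega'\supset F(\omega)$, then $F(\omega')=F(\omega)$. So $\PP_0$ conditioned on $F(\omega)=F$ is $\PP_F$, and some value $F$ has $\PP_F(B')\ge e^{-L}/2$. Define
\[
D(\omega)=\min\{|\omega^*\setminus\omega|:\ \omega^*\in B',\ \omega^*\supset F\}.
\]
We use the martingale argument of \citet{maurey}. Reveal the at most $3M$ unspecified values of $\omega\sim\PP_F$ one at a time. The conditional laws given two choices of the next value are coupled by a transposition, which changes two atoms. The martingale increments of $D$ are thus at most $2$, and Azuma's inequality gives
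\[
\PP_F\big(\pm(D-\E_FD)\ge t\big)\le e^{-t^2/(24M)} .
\]
Since $\PP_F(D=0)\ge e^{-L-1}$, we get $\E_FD\le\sqrt{24M(L+1)}$. Hence $D\le L^{26}$ with probability at least $1-e^{-L}$.

In that case let $\omega^*$ attain the minimum. No atom of $\omega^*\setminus\omega$ lies in $F$, so none is heavy for $\omega^*$. The run on $\omega^*$ reads one of them with probability at most $L^{26}L^{-30}$.
\end{proof}

\textbf{Splitting the pushforward:} We return to the fixed query map. For a pattern $\tau$ and an instance $\omega\supset\tau$, put
\[
X_\tau=\{x:\tau_\omega(x)=\tau\},\qquad Y_\tau=\{y:\text{the lookup at $y$ reads only atoms of }\tau\}.
\]
These Borel sets do not depend on the choice of $\omega\supset\tau$. Neither does the restriction of $T_\omega$ to $X_\tau$ or, by (L1), the restriction of $\bar\rho_\omega$ to $Y_\tau$. The appended query ensures that $T_\omega(X_\tau)\subset Y_\tau$. For each $\omega$, the finitely many sets $X_\tau$ with $\tau\subset\omega$ partition $X$.

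Let $w_\tau$ be a Borel density of the absolutely continuous part of $(T_\omega)_\sharp(\mu|_{X_\tau})$, with $w_\tau=0$ if $X_\tau$ is empty. Put $r_\tau=w_\tau/\bar\rho_\omega$ on $Y_\tau\cap\{\bar\rho_\omega>0\}$, and $r_\tau=0$ elsewhere. The function $r_\tau$ depends only on $\tau$, and it vanishes if $|\tau|>L^2$. For $\omega\supset\tau$,
\begin{equation}
\label{eq:mass}
\int r_\tau\,d\bar\nu_\omega\le\mu(X_\tau).
\end{equation}
The sum $r_\omega^+=\sum_{\tau\subset\omega}r_\tau$ is the density, relative to $\bar\nu_\omega$, of the part of $(T_\omega)_\sharp\mu$ that is absolutely continuous with respect to $\bar\nu_\omega$. With $\epsilon=\TV((T_\omega)_\sharp\mu,\nu_\omega)$, it follows that
\begin{equation}
\label{eq:tv}
\int\min(r_\omega^+,1)\,d\bar\nu_\omega\ge1-\epsilon-\frac1N,\qquad
\int|r_\omega^+-1|\,d\bar\nu_\omega\le2\epsilon+\frac2N .
\end{equation}

Suppose that $T_\omega$ is at most $k$-to-one on a Borel set $A$ with $\mu(A)\ge1-\eta$. Let $g_k(y)$ be the sum of all but the $k$ largest of the numbers $r_\tau(y)$, $\tau\subset\omega$. We claim that
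\begin{equation}
\label{eq:rest}
\int g_k\,d\bar\nu_\omega\le\eta .
\end{equation}
Indeed, define $\tilde w_\tau\le w_\tau$ using $X_\tau\cap A$ in place of $X_\tau$. It vanishes almost everywhere outside $T_\omega(X_\tau\cap A)$, which is analytic and hence Lebesgue measurable. Each point lies in at most $k$ of these images. So $g_k\bar\rho_\omega\le\sum_{\tau\subset\omega}(w_\tau-\tilde w_\tau)$ almost everywhere, and the right side has integral at most $\eta$.

\begin{definition}[Weights]
A \emph{weight} is a Borel function $\psi:[0,\infty)\to[0,2]$ with $\psi(r)\le4Lr$. It defines
\[
a_\tau(y)=\psi(r_\tau(y)),\qquad f_\omega(y)=\sum_{\tau\subset\omega}a_\tau(y).
\]
\end{definition}

One can think of $f_\omega(y)$ as a weighted count of the preimages of $y$. By \eqref{eq:mass},
\begin{equation}
\label{eq:weightmass}
\int a_\tau\,d\bar\nu_\omega\le4L\,\mu(X_\tau)\quad(\tau\subset\omega),\qquad \int f_\omega\,d\bar\nu_\omega\le4L .
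\end{equation}

\begin{lemma}
\label{lem:transfer}
Let $B$ and $F$ be as in Lemma~\ref{lem:presample}, applied to the fixed query map. For every weight and every $1$-Lipschitz function $G$,
\[
\E_F\int G(f_\omega)\,d\bar\nu_\omega\le\max_{\omega^*\in B}\int G(f_{\omega^*})\,d\bar\nu_{\omega^*}+9L^{-3}.
\]
\end{lemma}
\begin{proof}
We may assume that $G(0)=0$. Let $\omega,\omega^*$ be as in Lemma~\ref{lem:presample}, and let $f_\cap$ be the sum of $a_\tau$ over $\tau\subset\omega\cap\omega^*$. The corresponding sets $X_\tau$ have total measure at least $1-L^{-4}$. By \eqref{eq:weightmass}, replacing $f_\omega$ or $f_{\omega^*}$ by $f_\cap$ changes the respective integral by at most $4L^{-3}$. The two resulting integrals are equal. Indeed, $G(f_\cap)$ vanishes outside the sets $Y_\tau$ with $\tau\subset\omega\cap\omega^*$, and $\bar\rho_\omega=\bar\rho_{\omega^*}$ on those sets. Finally, all the integrals lie in $[-4L,4L]$, so the exceptional instances add at most $8Le^{-L}\le L^{-3}$.
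\end{proof}

If the patterns occurred in $\omega$ as the points of a Poisson process, then conditioning on one of them would simply add its weight to an independent copy of the count. The key lemma proves one direction of this statement.

\begin{lemma}[Poisson inequality]
\label{lem:poisson}
Fix a weight and a pattern $F$ with $|F|\le2L^{33}$. There are random variables $y,\omega,\omega'$ and a $\sigma$-field $\mathcal F$ with the following properties. The instance $\omega$ has law $\PP_F$, and $y$ has law $\bar\nu_\omega$ given $\omega$. The point $y$ is $\mathcal F$-measurable, and $\omega,\omega'$ are independent and identically distributed given $\mathcal F$. With $f=f_\omega(y)$ and $f'=f_{\omega'}(y)$,
\begin{equation}
\label{eq:poisson}
\E[f\phi(f)]\ \ge\ \E\sum_{\tau\subset\omega}a_\tau(y)\,\phi\big(a_\tau(y)+f'\big)-CL^{-3}
\end{equation}
for every nondecreasing $1$-Lipschitz $\phi:[0,\infty)\to\R$ that is constant on $[2,\infty)$.
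\end{lemma}
\begin{proof}
Say that two patterns \emph{clash} if they are equal or conflict. Let $f^\tau_\omega(y)$ be the sum of $a_{\tau'}(y)$ over the patterns $\tau'\subset\omega$ that do not clash with $\tau$. If $\tau\subset\omega$, then $f_\omega=a_\tau+f_\omega^\tau$.

\emph{Step 1: switching.} Let $H\cup\tau$ be a pattern, and fix $y$. We claim that $f^\tau_\omega(y)$ is stochastically at least as large under $\PP_{H\cup\tau}$ as under $\PP_H$. Take an atom $(j,v,v')\in\tau\setminus H$. Given $\omega\sim\PP_H$, exchange the two values $v'$ and $\pi_j(v)$ in $\pi_j$. This inserts $(j,v,v')$ and deletes only atoms that conflict with it. It therefore preserves $H$ and does not decrease $f^\tau_\omega(y)$. Each instance containing $H$ and $(j,v,v')$ has the same number of preimages, one for each value of $\pi_j(v)$ not used by $H$. So the result is uniform on those instances. Repeating this for all atoms of $\tau\setminus H$ proves the claim.

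\emph{Step 2: revealing.} Draw $\omega\sim\PP_F$ and an independent $\xi=(j,u,t,\zeta)$, and put $y=y_\omega(\xi)$. From now on all weights are evaluated at $y$. Let $H_1$ consist of $F$ and the at most three atoms used in \eqref{eq:challenge}. For $i=1,\dots,L^6$, do the following with fresh randomness.
\begin{itemize}
\item Draw $\omega_i\sim\PP_{H_i}$. If $f_{\omega_i}=0$, put $H_{i+1}=H_i$ and end the round.
\item Otherwise choose a pattern $\tau_i\subset\omega_i$ with probability $a_{\tau_i}/f_{\omega_i}$. For each atom $(l,v,v')\in\tau_i$, probe $\pi_l(v)$ and $\pi_l^{-1}(v')$ in the true instance $\omega$. Add these atoms to $H_i$ to obtain $H_{i+1}$.
\end{itemize}
This procedure makes at most $3L^8$ probes of $\omega$. Let $\mathcal F_i$ be generated by $\xi$ and the history of the procedure before round $i$. That history depends on $\omega$ only through the probes. Hence, given $\mathcal F_i$, the instances $\omega$ and $\omega_i$ are independent with law $\PP_{H_i}$. By Step~1,
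\begin{align}
\E[f_\omega\phi(f_\omega)\mid\mathcal F_i]
&=\sum_\tau a_\tau\,\PP_{H_i}(\tau\subset\omega)\,\E_{H_i\cup\tau}\,\phi(a_\tau+f^\tau_\omega)\notag\\
&\ge\E\Big[\sum_{\tau\subset\omega}a_\tau\,\phi(a_\tau+f^\tau_{\omega_i})\,\Big|\,\mathcal F_i\Big],\label{eq:switch}
\end{align}
where the first sum is over the patterns that have positive probability under $\PP_{H_i}$.

For $a\ge0$, $s>0$ and $0\le s'\le s$, we have
\[
\phi(a+s)-\phi(a+s')\le4(s-s')/s .
\]
For $s\le4$ this follows from the Lipschitz bound. For $s'\ge2$ the left side is zero. In the remaining case the left side is at most $2$ and the right side is at least $2$. Take $s=f_{\omega_i}$ and $s'=f^\tau_{\omega_i}$. Then $(s-s')/s$ is the conditional probability that $\tau_i$ clashes with $\tau$. Thus \eqref{eq:switch} gives
\begin{equation}
\label{eq:round}
\E[f_\omega\phi(f_\omega)]\ge\E\sum_{\tau\subset\omega}a_\tau\,\phi(a_\tau+f_{\omega_i})-4\,\E\sum_{\tau\subset\omega}a_\tau\,\one\{\tau_i\text{ clashes with }\tau\},
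\end{equation}
where the indicator is zero if no $\tau_i$ is chosen.

\emph{Step 3: clashes are rare.} Suppose that an atom of $\tau\subset\omega$ conflicts with an atom of $\tau_i$. The former is not in $H_i$, because $H_i\cup\tau_i\subset\omega_i$. It is read in round $i$, so it is in $H_{i+1}$. Hence each $\tau\subset\omega$ with $a_\tau>0$ conflicts with $\tau_i$ in at most $L^2$ rounds. Averaged over $i$, the conflicts contribute at most $L^{-4}\,\E f_\omega\le4L^{-3}$ to the last expectation in \eqref{eq:round}.

It remains to treat $\tau=\tau_i$. By \eqref{eq:weightmass} and Lemma~\ref{lem:walk}(i), the unanchored patterns in $\omega$ have total expected weight at most $8L^{-3}$. Suppose instead that $\tau_i$ is anchored and contained in $\omega$. Then all its atoms are read in round $i$. Since $a_{\tau_i}(y)>0$, we have $y\in Y_{\tau_i}$, and (L2) gives $u\in V_{\tau_i}$. The procedure has therefore joined $u$ to $V_F$. By Lemma~\ref{lem:walk}(ii) and the bound $a_{\tau_i}\le2$, this case contributes at most $CL^{-3}$.

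So for some $i$, the last term of \eqref{eq:round} has absolute value at most $CL^{-3}$. Take $\omega'=\omega_i$ and $\mathcal F=\mathcal F_i$.
\end{proof}

We can now prove the main theorem. A map that covers a fraction $\delta$ of the target must produce repeated preimages in an amount of order $\delta^2$.

\begin{theorem}[Invertible transport needs exponential size]
\label{thm:injective}
For every architecture of size $e^{cd}$ there is a target $\nu\in\mathcal{C}_d$ with the following property. If a member $T$ of the architecture, run on $\nu$, is injective on a Borel set of source measure at least $1-\eta$, then
\[
\TV(T_\sharp\mu,\nu)\ \ge\ 1-e^{-cd}-5\eta^{1/3}.
\]
In particular, every injective member has error at least $1-e^{-cd}$.
\end{theorem}
\begin{proof}
Fix a member and a number $\delta\in\{1/L,2/L,\dots,1\}$. Let $B$ be the set of instances for which $\TV((T_\omega)_\sharp\mu,\nu_\omega)\le1-\delta$ and $T_\omega$ is injective on a Borel set of measure at least $1-\delta^3/100$. We show that $\PP_0(B)<e^{-L}$.

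Suppose not, and take $F$ from Lemma~\ref{lem:presample}. Use the weight $\psi(r)=\one\{r>\delta/4\}$, so that $f_\omega$ takes integer values. Let $\omega\in B$. Where $f_\omega=0$ we have $r_\omega^+\le\delta/4+g_1$, and everywhere $(f_\omega-1)_+\le4g_1/\delta$. So \eqref{eq:tv} and \eqref{eq:rest} give
\[
\int\min(f_\omega,1)\,d\bar\nu_\omega\ge\delta-\frac1N-\frac\delta4-\frac{\delta^3}{100}\ge0.7\,\delta,
\qquad
\int(f_\omega-1)_+\,d\bar\nu_\omega\le\frac{\delta^2}{25}.
\]
By Lemma~\ref{lem:transfer}, the variable $f$ of Lemma~\ref{lem:poisson} satisfies
\[
\E\min(f,1)\ge0.6\,\delta,\qquad \E(f-1)_+\le\delta^2/20 .
\]
Apply \eqref{eq:poisson} with $\phi(s)=\min((s-1)_+,1)$. Its left side is $\E[f\one\{f\ge2\}]\le2\,\E(f-1)_+\le\delta^2/10$. By conditional independence and Jensen's inequality, the expectation on its right side is
\[
\E[f\min(f',1)]\ge\E\big[\E[\min(f,1)\mid\mathcal F]^2\big]\ge0.36\,\delta^2 .
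\]
Thus $0.26\,\delta^2\le CL^{-3}$, which contradicts $\delta\ge1/L$.

The union of the sets $B$, over all members and all $\delta$, has probability at most $L2^Le^{-L}\to0$. By Proposition~\ref{prop:target}, we can choose $\omega$ outside this union with $\nu_\omega\in\mathcal{C}_d$. For a member as in the statement, let $\delta$ be $1-\TV(T_\sharp\mu,\nu_\omega)$ rounded down to a multiple of $1/L$. Either $\delta=0$ or $\eta>\delta^3/100$. In both cases $\delta\le5\eta^{1/3}$.
\end{proof}

A count with about $k$ Poisson terms has relative fluctuations of order $k^{-1/2}$. The next theorem shows that no small map can suppress them, and that they are the only loss. Say that $T$ is \emph{mostly $k$-to-one} if it is at most $k$-to-one on a Borel set of source measure at least $9/10$.

\begin{theorem}[Optimal error at multiplicity $k$]
\label{thm:multiplicity}
\leavevmode
\begin{enumerate}
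\item[(a)] For every architecture of size $e^{cd}$ there is a $\nu\in\mathcal{C}_d$ such that, for all integers $1\le k\le e^{cd}$, each member that is mostly $k$-to-one on $\nu$ satisfies
\[
\TV(T_\sharp\mu,\nu)\ge\frac1{50\sqrt k}.
\]
\item[(b)] For every integer $k\ge1$ there is an architecture of size $(dk)^C$, with the uniform source on $[0,1)^d$, that contains for each $\nu\in\mathcal{C}_d$ a mostly $k$-to-one member with $\TV(T_\sharp\mu,\nu)\le C/\sqrt k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:upper}. For (a), fix a member and $k\le L$, and put $s=1/(2\sqrt k)$. Let $B$ be the set of instances on which the member is mostly $k$-to-one and has error less than $1/(50\sqrt k)$. By the same union bound as before, it suffices to show that $\PP_0(B)<e^{-L}$. Suppose not, and take $F$ from Lemma~\ref{lem:presample}.

Let $a_\tau$ and $f_\omega$ come from the weight $\min(r,2)$. Let $f^-_\omega$ be the count for the weight $r\one\{r<2s^2\}$, that is, the part of $f_\omega$ made of terms smaller than $2s^2=1/(2k)$. Then $|f_\omega-1|\le|r_\omega^+-1|$ and $f^-_\omega\le\frac12+g_k$. Apply Lemma~\ref{lem:poisson} to the first weight, and write $f^-=f^-_\omega(y)$. By \eqref{eq:tv}, \eqref{eq:rest} and Lemma~\ref{lem:transfer},
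\[
\E|f-1|\le0.08\,s+2/N+9L^{-3}\le s/10,\qquad \E f^-\le0.61 .
\]

Let $\phi(t)$ be $t-1$ clipped to the interval $[-2s,2s]$. It is constant on $[2,\infty)$ because $s\le1/2$. Let $A$ be the event $\{|f'-1|\le s\}$. Since $f'$ has the law of $f$, Markov's inequality gives $\PP(A)\ge0.9$. On $A$, every $a\ge2s^2$ satisfies
\[
\phi(a+f')\ge\phi(f')+\min(a,s)\ge\phi(f')+2s^2 .
\]
Hence \eqref{eq:poisson} gives
\[
\E\big[f\,(\phi(f)-\phi(f'))\big]\ge2s^2\,\E\big[(f-f^-)\one_A\big]-CL^{-3}.
\]
The last expectation is at least $\PP(A)-\E|f-1|-\E f^-\ge0.24$. Since $\E\phi(f)=\E\phi(f')$, the left side equals
\[
\E\big[(f-1)(\phi(f)-\phi(f'))\big]\le4s\,\E|f-1|\le0.4\,s^2 .
\]
Thus $0.08\,s^2\le CL^{-3}$, which contradicts $s^2\ge1/(4L)$.
\end{proof}

The preceding theorems do not assume that the inverse of $T$ can be evaluated. The last theorem drops injectivity and assumes a randomized inverse instead. An \emph{encoder} for $T$ is a query rule that takes $y\in\R^d$ and an independent random seed $x'$, and returns a point $S(y,x')\in X$.

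\begin{theorem}[Stochastic inverses]
\label{thm:encoder}
Consider a family of at most $2^{e^{cd}}$ pairs $(T,S)$, in which each map and each encoder makes at most $e^{cd}$ queries. There is a $\nu\in\mathcal{C}_d$ such that every pair satisfies
\[
\TV\Big(\mathrm{Law}\big(x,T(x)\big),\ \mathrm{Law}\big(S(y,x'),y\big)\Big)\ge1-e^{-cd},\qquad x\sim\mu,\quad y\sim\nu .
\]
\end{theorem}
\begin{proof}
Fix a pair. Let $B$ be the set of instances on which the distance is less than $1-1/L$, and suppose that $\PP_0(B)\ge e^{-L}$. Consider the following procedure with independent inputs $x,\xi,x'$. It runs $T$ on $x$, computes $y=y_\omega(\xi)$ and $\hat x=S(y,x')$, and runs $T$ on $\hat x$. This takes at most $L^2$ probes, so Lemma~\ref{lem:presample} provides a pattern $F$.

Let $\alpha(\omega)$ be the probability that $\tau_\omega(x)$ is not anchored. Let $\beta(\omega)$ be the probability that $\tau_\omega(\hat x)$ is anchored and $T_\omega(\hat x)=y$. Testing the two laws on the set $\{(x,y):T_\omega(x)=y,\ \tau_\omega(x)\text{ anchored}\}$ shows that $\alpha+\beta+1/N\ge1/L$ on $B$. By Lemma~\ref{lem:presample}, $\E_F(\alpha+\beta)\ge1/(2L)$.

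On the other hand, $\E_F\alpha\le2L^{-4}$ by Lemma~\ref{lem:walk}(i). On the event that defines $\beta$, the last run ends with a lookup at $y$. By (L2), it then joins the vertex $u$ of $\xi$ to $V_F$. So $\E_F\beta\le CL^{-3}$ by Lemma~\ref{lem:walk}(ii), a contradiction. The union bound and Proposition~\ref{prop:target} finish the proof.
\end{proof}

\begin{remark}
In each lower bound, the random target $\nu_\omega$ works with probability tending to one, so one target serves for all three. For these targets the bound $e^{cd}$ is optimal up to the value of $c$. Indeed, $O(M\log M)$ bits describe $\omega$, and hence the exact triangular transport from $\gamma$ to $\nu_\omega$.
\end{remark}

\section{Consequences for sampling algorithms}
\label{sec:consequences}

\textbf{Flows and SCONE:} Let $T$ be a $C^2$ diffeomorphism of $\R^d$ in an architecture of size $e^{cd}$, whose source has a smooth positive density with score $p$. Let $\nu$ be the target of Theorem~\ref{thm:injective}. The Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\KL}$ shows that both relative entropies between $T_\sharp\mu$ and $\nu$ are at least $cd-\log2$. These are the objectives of variational and maximum likelihood training.

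Following \citet{scone}, write $\mathcal G(p,T)$ for the score of $T_\sharp\mu$. The log-Sobolev inequality \eqref{eq:lsi} now gives
\[
\int|\mathcal G(p,T)-q|^2\,d(T_\sharp\mu)\ \ge\ \frac{4(cd-\log2)}{C_0d^2}.
\]
So no choice of PDE solver, damping rule or representation of size $e^{cd}$ can make the score residual $o(d^{-1/2})$. This is so even though the operator $\Delta+q\cdot\nabla$ inverted at each Newton step has spectral gap at least $1/(Cd)$. There is no conflict with local convergence, which assumes that $p$ is already close to $q$.

\textbf{Mixtures of flows:} A mixture of $k$ invertible flows is a map on $[k]\times\R^d$ that is at most $k$-to-one. By Theorem~\ref{thm:multiplicity}(a), its worst-case error cannot decay faster than $k^{-1/2}$ while its total size is at most $e^{cd}$.

\textbf{Diffusion models:} Consider a generative chain with Gaussian steps of positive variance, whose means are computed by query maps. Its increments and its path determine each other. Any reverse chain computed by queries, such as the usual noising process, therefore defines an encoder. If the total size is at most $e^{cd}$, Theorem~\ref{thm:encoder} shows that the two path measures have relative entropy at least $cd-\log2$ in both directions. This bounds the gap in the variational objective of a diffusion model. It does not bound the error of the final marginal, as the Langevin algorithm shows.

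\section{Discussion}
\label{sec:discussion}
Smoothness and isoperimetry are enough for efficient sampling, but not for the existence of a compact invertible transport. We end with the limits of this result and the questions it leaves.

\textbf{Limits of the model:} The lower bounds are relative to an oracle, and the hard targets have exponentially long descriptions. We do not know whether targets with polynomial-size formulas behave in the same way under standard complexity assumptions. Parameters are counted in bits, since one real number of unlimited precision could encode the whole instance. Errors are measured in total variation, and we make no claim about Wasserstein distances.

\textbf{Sufficient structure:} A scalable invertible method needs an assumption beyond \eqref{eq:smooth} and \eqref{eq:lsi}. Natural candidates are log-concavity, sparse conditional dependence, or a well-conditioned path from the source to the target. Our constants grow polynomially with $d$, so the case of dimension-free smoothness and log-Sobolev constants is not decided here.

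\textbf{Many-to-one transport:} Theorem~\ref{thm:multiplicity}(b) offers another route, since about $\epsilon^{-2}$ preimages suffice for error $\epsilon$ in every dimension. The maps constructed there are piecewise affine and discontinuous. It would be useful to have smooth versions, together with a score operator and a Newton method for maps with several branches.

\appendix
\section{Smoothness and isoperimetry of the targets}
\label{app:target}
We prove Proposition~\ref{prop:target}. Let $\sigma$ be the law of the point \eqref{eq:challenge} without the term $\zeta$, so that $\bar\rho_\omega=\sigma*\kappa$. We drop the subscript $\omega$.

\textbf{Smoothness:} We have $e^{W(y)}=\frac1N+(1-\frac1N)\int e^{U_z(y)}\sigma(dz)$, where
\[
U_z(y)=\langle y,z\rangle-\tfrac12|z|^2-d\,\chi(|y-z|^2/d)-\log Z
\]
for $|y-z|<3\sqrt d$, and $e^{U_z(y)}=0$ otherwise. In the first case, and for $z$ in the support of $\sigma$, both $|y|$ and $|z|$ are at most $C\sqrt d$. Near $s=9$, the function $\chi(s)$ is $\frac1{2(9-s)}$ plus an affine function. So $\chi'+(\chi')^2+\chi''\le C(1+\chi)^4$ on $[0,9)$. With $\chi$ evaluated at $|y-z|^2/d$, it follows that
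\[
U_z\le(C-\chi)\,d,\qquad |\nabla U_z|^2+\|\nabla^2U_z\|\le Cd\,(1+\chi)^4 .
\]
The first bound gives $-d\le-\log N\le W\le Cd$. It also gives $(1+\chi)^4e^{U_z}\le e^{-d}\le1/N$ whenever $\chi$ exceeds a large absolute constant. Splitting the integral at that constant, we obtain
\[
\int(1+\chi)^4e^{U_z}\,\sigma(dz)\le Ce^W .
\]
Therefore $|\nabla e^W|\le C\sqrt d\,e^W$ and $\|\nabla^2e^W\|\le Cd\,e^W$, which proves \eqref{eq:smooth}.

\textbf{Poincar\'e inequality:} \citet{friedman} proved that, for fixed $\epsilon>0$, the second adjacency eigenvalue of the $4$-regular graph generated by two uniform permutations of $[N]$ is at most $2\sqrt3+\epsilon$, with probability tending to one. So we may assume that it is at most $7/2$. Equivalently, for all real numbers $h_1,\dots,h_N$ with mean $m$,
\begin{equation}
\label{eq:gap}
\sum_u(h_u-m)^2\le2\sum_{j,u}(h_u-h_{\pi_j(u)})^2 .
\end{equation}
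The measures $\gamma$ and $\kappa$ are $1$-strongly log-concave, so their Poincar\'e constants are at most one \citep{bgl}.

Let $f$ be smooth and bounded, with bounded gradient. Put
\[
h(z)=\int f(z+\zeta)\kappa(\zeta)\,d\zeta,\qquad h_u=h(z_{\pi_0(u)}),\qquad \mathcal D=\int|\nabla f|^2d\bar\nu .
\]
Let $I_e$ be the average of $|\nabla h|^2$ along the edge $e$. Jensen's inequality gives $\sum_eI_e\le2N\mathcal D$. Edges have length at most $2R$, so the squared oscillation of $h$ on $e$ is at most $4R^2I_e$. By \eqref{eq:gap},
\begin{equation}
\label{eq:vertex}
\sum_u(h_u-m)^2\le16R^2N\mathcal D .
\end{equation}
Comparing $h$ on each edge with its value at the initial vertex gives $\int(h-m)^2d\sigma\le40R^2\mathcal D$. The Poincar\'e inequality for $\kappa$ then gives
\[
\int(f-m)^2d\bar\nu\le(1+40R^2)\,\mathcal D .
\]

Since $\pi_0(1)=1$ and $z_1=0$, we have $h_1=\int f\kappa$. The bound $\kappa\le\frac43\gamma$ gives $(h_1-\int f\,d\gamma)^2\le\frac43\Var_\gamma f$. Using \eqref{eq:vertex} again,
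\[
\int(f-m)^2d\gamma\le4\int|\nabla f|^2d\gamma+2(h_1-m)^2\le4\int|\nabla f|^2d\gamma+32R^2N\mathcal D .
\]
The factor $N$ is cancelled by the weight $1/N$ in \eqref{eq:target}. Adding the two estimates gives $\Var_\nu f\le Cd\int|\nabla f|^2d\nu$.

\textbf{Log-Sobolev inequality:} Apply the Gaussian inequality $\Ent_\gamma(g^2)\le2\int|\nabla g|^2d\gamma$ to $g=fe^{W/2}$. With \eqref{eq:smooth}, this gives
\[
\Ent_\nu(f^2)\le4\int|\nabla f|^2d\nu+\int\big(|\nabla W|^2-W\big)f^2d\nu\le4\int|\nabla f|^2d\nu+Cd\int f^2d\nu .
\]
Rothaus's lemma states that $\Ent_\nu(f^2)\le\Ent_\nu\big((f-\int f\,d\nu)^2\big)+2\Var_\nu f$ \citep{bgl}. Combining it with the last display and the Poincar\'e inequality proves \eqref{eq:lsi}. General $f$ follow by approximation. \qed

\section{Small many-to-one transport maps}
\label{app:upper}
We prove Theorem~\ref{thm:multiplicity}(b). We may assume that $k$ exceeds an absolute constant, since otherwise the identity map satisfies the bound. Put $\epsilon=k^{-1/2}$. The word \emph{polynomial} will mean at most $(dk)^C$, uniformly over $\mathcal{C}_d$.

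\textbf{Cubes and levels:} Since $\rho\le e^{C_0d}\gamma$, a centered box of polynomial side length carries all but $\epsilon$ of the mass. The score is polynomially bounded there. So we can partition the box into equal half-open cubes, of inverse polynomial side length, on each of which $\log\rho$ varies by at most $\epsilon$. The logarithm of the number of cubes is polynomial.

The \emph{level} of a cube is the integer part of $\log\rho$ at its center, and it is found with one query. There are at most $J$ levels, with $J$ polynomial. Let level $l$ consist of $n_l$ cubes with total mass $P_l$, and let $\nu_l$ be the conditional distribution of the cube given this level. Each cube $K$ of level $l$ satisfies $\nu_l(K)\le e^3/n_l$.

Discard the levels with $P_l<\epsilon/J$. Replace the remaining masses by positive rationals $\hat P_l$ of polynomial bit length, with sum one and $\sum_l|\hat P_l-P_l|\le C\epsilon$. Choosing $l$ with probability $\hat P_l$, then $K\sim\nu_l$, and then a uniform point of $K$, gives a law within $C\epsilon$ of $\nu$.

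\textbf{Sampling a level from finitely many bits:} Put $\epsilon_1=\epsilon^2/J$. By \eqref{eq:langevin}, the Langevin algorithm reaches error $\epsilon_1$ in polynomially many steps. Because the score is Lipschitz, its output is a Lipschitz function of its Gaussian inputs, and the logarithm of the Lipschitz constant is polynomial. Because $\rho\le e^{C_0d}\gamma$, there is a $\theta>0$, with $\log(1/\theta)$ polynomial, such that the $\theta$-neighborhood of the cube boundaries has $\nu$-measure at most $\epsilon_1$.

Replace each Gaussian input by its quantile approximation on polynomially many fair bits. With enough bits, the output moves by at most $\theta$, except with probability $\epsilon_1$. Counting the exterior of the box as one more cell, the cell containing the output now has a law within $4\epsilon_1$ of its law under $\nu$.

For a retained level $l$, repeat this sampler until it returns a cube of that level. Stop after $\lceil(2J/\epsilon)\log(1/\epsilon)\rceil$ trials, and in case of failure return a stored cube of level $l$. Since $\epsilon_1\le\epsilon P_l$, the result has a law $\tilde\nu_l$ within $C\epsilon$ of $\nu_l$. We have obtained a procedure $A_l$ with polynomially many queries that maps a uniform element of a finite field $\mathbb F$, of characteristic two, to a cube with law $\tilde\nu_l$. Put $m_l=n_l\lfloor k/50\rfloor$. By adding unused bits we can arrange that $|\mathbb F|\ge m_l$, with $\log|\mathbb F|$ still polynomial.

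\textbf{Hashing:} Let $s_1,\dots,s_{m_l}$ be the first $m_l$ elements of $\mathbb F$ in a fixed order, and let $b,b'$ be independent and uniform in $\mathbb F$. The cubes $K_{l,i}=A_l(bs_i+b')$ are pairwise independent with law $\tilde\nu_l$. Their empirical distribution $\hat\nu_l$ satisfies
\[
\E\|\hat\nu_l-\tilde\nu_l\|_1\le\sum_K\sqrt{\tilde\nu_l(K)/m_l}\le\sqrt{n_l/m_l}\le C\epsilon .
\]
For each level, fix $b,b'$ such that $\|\hat\nu_l-\nu_l\|_1\le C\epsilon$. A cube that occurs more than $k$ times has $\hat\nu_l(K)>50/n_l\ge2\nu_l(K)$. The total $\hat\nu_l$-mass of such cubes is therefore at most $2\|\hat\nu_l-\nu_l\|_1\le1/10$.

\textbf{The map:} Cut $[0,1)^d$ along its first coordinate into slabs indexed by $(l,i)$, of width $\hat P_l/m_l$. Let $T$ map the slab $(l,i)$ affinely and bijectively onto $K_{l,i}$. Then $\TV(T_\sharp\mu,\nu)\le C\epsilon$. The slabs whose cubes occur at most $k$ times have total measure at least $9/10$, and $T$ is at most $k$-to-one on their union.

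Evaluating $T$ takes one run of one procedure $A_l$. The parameters are the list of retained levels and, for each of them, $\hat P_l$, $n_l$, the stored cube and $b,b'$. These take polynomially many bits. \qed

\end{document}
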